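\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Decay and tracking cost for the k-FORQ/MCH equation]
{On energy decay and the cost of tracking for the k-FORQ/MCH equation,
uniformly in the viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49J20, 35B40, 35Q53}
\keywords{Optimal control, k-FORQ/MCH equation, lower bound, vanishing
viscosity, anomalous dissipation.}

\begin{abstract}
We study the viscous k-FORQ/MCH equation on the line, with all estimates
independent of the viscosity $\epsilon$. For $k=0$ and no control, the $H^1$
energy of every solution with $u_0\in H^2\cap W^{1,1}$ is at most a constant
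times $(1+t^{1/3}+(\epsilon t)^{1/2})^{-1}$. The matching lower bound holds
whenever $\int u_0\ne0$. No sign or size condition is needed. We then prove a
lower bound for the distributed tracking problem. If the target is bounded in
$H^1$, its amplitude stays away from zero, and $|k|$ is small relative to these
bounds, then the cost over a long horizon $T$ is at least $cT$. This includes
the peakons, which solve the inviscid equation with no control. Examples show
that the order of the bound is optimal and that the conditions on $T$ and $k$
cannot be removed.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the controlled equation
\begin{equation}\label{1-1}
y_t-\epsilon y_{xx}+\big((u^2-u_x^2)y\big)_x+ku_x=B\omega,\qquad y=u-u_{xx},
\end{equation}
where $x\in\R$, $\epsilon>0$ and $k\in\R$. Without viscosity and control it is
the k-FORQ/MCH equation of Fokas \cite{F}, Olver and Rosenau \cite{OR} and Qiao
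\cite{Q}, whose smooth solutions conserve the energy
$E(t)=\int(u^2+u_x^2)\,dx$. Gui, Liu, Olver and Qu \cite{GLOQ} showed that
smooth solutions can break, and that for $k=0$ the peakons
\begin{equation}\label{1-2}
u=p\,e^{-|x-2p^2t/3|}
\end{equation}
are weak solutions. For $k>0$ there are smooth solitons; see Matsuno \cite{M}.

For $k=0$ there are several constructions of global weak solutions. Q.~Zhang
\cite{Z} obtained entropy solutions by a dissipative approximation. Gao and Liu
\cite{GL1,GL2} used sticky particles and Lagrangian coordinates. They bounded
the total mass of $|y|$, proved $W^{1,1}$ stability of $W^{2,1}$ solutions, and
gave examples of nonuniqueness. Gao, Li and Liu \cite{GLL} introduced a
dispersive regularization which preserves peakons. For the quadratic
Camassa--Holm and Degasperis--Procesi equations, local decay was proved by
virial estimates in \cite{ACKM}. We know of no earlier decay estimate for the
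total energy of \eqref{1-1} that survives the limit $\epsilon\to0$.

The optimal control of \eqref{1-1} was introduced by Wang and S.~Zhang
\cite{WZ}. They treat a quadratic tracking functional at a fixed viscosity, and
address the existence of minimizers and optimality conditions. Their constants
degenerate as $\epsilon\to0$, and their second-order conditions require a
tracking residual which vanishes with $\epsilon$. This raises the question of
how well a target can be tracked when $\epsilon$ is small. One might expect an
exact solution of the inviscid equation to be tracked almost for free.

The main purpose of this paper is to show that this expectation fails, and to
measure the loss of energy responsible for the failure. For $k=0$, $\omega=0$
and $u_0\in H^2\cap W^{1,1}$ with $\int u_0\neq0$, we prove
\begin{equation}\label{1-3}
\frac{c}{1+t^{1/3}+(\epsilon t)^{1/2}}\le E(t)\le
\frac{C}{1+t^{1/3}+(\epsilon t)^{1/2}}\qquad(t\ge0,\ \epsilon>0),
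\end{equation}
where $c,C>0$ depend only on $u_0$. The upper bound does not need
$\int u_0\ne0$. Thus every such solution loses any prescribed fraction of its
energy, short of all of it, within a time independent of the viscosity.

For the control problem, consider a target of $H^1$ norm at most $\rho$ and of
amplitude at least $\theta\rho$. If $\rho^2T$ is large and $|k|/\rho^2$ is
small, in terms of $\theta$, we prove that the cost $J$ with control weight
$\delta$ satisfies
\begin{equation}\label{1-4}
J\ge c(\theta)\,T\min(\rho^2,\delta\rho^6).
\end{equation}
This holds for every viscosity, initial state and control region.

The key point is that $a=u-u_x$ solves a conservation law whose nonlocal source
is dissipative in $L^1$, whatever the sign of $y$. A similar mechanism appears
in the work of Schochet and Tadmor \cite{ST}. We pair the balance laws of $|a|$
and $a^2$ in an interaction functional. This device goes back to Varadhan, and
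was applied to scalar conservation laws by Golse and Perthame \cite{GP}. The
passage from a space-time estimate to decay follows the idea of Serre and
Silvestre \cite{SS}. What is particular to \eqref{1-1} is the correction
$\frac23\int|a|^3$. With it the nonlocal terms become a sum of squares, up to
an error which is paid for by the $L^1$ dissipation.

The plan is the following. Section 2 fixes the notation and the control
problem. Section 3 contains the balance laws and a pointwise bound, and Section
4 the interaction estimate. We prove \eqref{1-3} in Section 5. In Section 6 we
prove \eqref{1-4} and give the examples.

\section{Preliminaries}

\subsection{Notations}

The paper \cite{WZ} imposes boundary conditions, but recovers $u$ from $y$ by
the whole-line kernel $\frac12e^{-|x|}$. We work on the line throughout and use
no result of \cite{WZ}. Let $H=L^2(\R)$, $V=H^1(\R)$, $V'=H^{-1}(\R)$ and
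$$
W(0,T;V)=\{y\in L^2(0,T;V):\ y_t\in L^2(0,T;V')\}\subset C([0,T];H).
$$
We write $\|\cdot\|_p$ for the norm of $L^p(\R)$, and
$\|\cdot\|=\|\cdot\|_2$. Integrals without limits are over $\R$. Unless
otherwise stated, $C$ denotes an absolute constant. The operators
$L=(1+\partial_x)^{-1}$ and $R=(1-\partial_x)^{-1}$ are given by
$$
L\varphi(x)=\int_{-\infty}^xe^{x'-x}\varphi(x')\,dx',\qquad
R\varphi(x)=\int_x^\infty e^{x-x'}\varphi(x')\,dx'.
$$
They are adjoint to each other and preserve positivity. They are contractions
on every $L^p$ and isometries from $H$ to $V$. Put
$$
a=u-u_x=Ly,\qquad b=u+u_x=Ry,\qquad v=u^2-u_x^2=ab.
$$
Then $u=Ra=Lb$, and
$$
E=\|a\|^2=\|b\|^2=\|y\|_{V'}^2,\qquad \|u\|_\infty\le\sqrt E,\qquad
\|u\|_\infty\le\|a\|_5 .
$$

\subsection{Formulation of the optimal control problem}

Let $Q_0\subseteq Q=\R\times(0,T)$ be open, and let $B$ extend
$\omega\in L^2(Q_0)$ by zero. We write $f=B\omega$. A \emph{solution} is a
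function $y\in W(0,T;V)$ which satisfies \eqref{1-1} in $L^2(0,T;V')$. We then
call $(y,\omega)$ \emph{admissible}. For a target $z_d\in L^2(0,T;V')$ let
$z=(1-\partial_x^2)^{-1}z_d$, and for $\delta>0$ let
\begin{equation}\label{2-1}
J(y,\omega)=\frac12\|y-z_d\|^2_{L^2(0,T;V')}
+\frac\delta2\|\omega\|_{L^2(Q_0)}^2 .
\end{equation}
Note that $\|y-z_d\|_{V'}=\|u-z\|_V$. This is the functional of \cite{WZ} with
observation space $L^2(0,T;V')$. A lower bound for it is also a lower bound for
the stronger observation spaces $L^2(0,T;H)$ and $W(0,T;V)$ of
\cite[Section 6]{WZ}.

For $\rho>0$, the function $\rho^{-1}u(x,t/\rho^2)$ solves \eqref{1-1} with
\begin{equation}\label{2-2}
(\epsilon,k,f)\quad\text{replaced by}\quad
\big(\rho^{-2}\epsilon,\ \rho^{-2}k,\ \rho^{-3}f(x,t/\rho^2)\big).
\end{equation}

\section{Balance laws and a pointwise bound}

For any solution, $a$ and $b$ belong to
$C([0,T];H^1)\cap L^2(0,T;H^2)\cap H^1(0,T;L^2)$. This justifies the chain
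rules and integrations by parts below.

Since $y=a+a_x$, $u_x=u-a$ and $v=2ua-a^2$, we have
$vy=(1+\partial_x)(ua^2-\frac13a^3)+\frac13a^3$. Applying $L$ to \eqref{1-1}
therefore gives
\begin{equation}\label{3-1}
a_t+\big(ua^2-\tfrac13a^3+\tfrac13L(a^3)\big)_x=\epsilon a_{xx}+g,
\qquad g=L(f-ku_x).
\end{equation}
We expand the derivative using $\partial_xL=1-L$, and repeat the computation
with $R$ in place of $L$. With $\tilde g=R(f-ku_x)$, the result is
\begin{align}
a_t+va_x&=-ua^2+\tfrac23a^3+\tfrac13L(a^3)+\epsilon a_{xx}+g,\label{3-2}\\
b_t+vb_x&=ub^2-\tfrac23b^3-\tfrac13R(b^3)+\epsilon b_{xx}+\tilde g.\label{3-3}
\end{align}
Let
$$
q=\tfrac43ua^3-\tfrac12a^4+\tfrac23uL(a^3).
$$
Then $q_x=2ava_x+2ua^3-\frac43a^4-\frac23aL(a^3)$, and \eqref{3-2} yields
\begin{equation}\label{3-4}
(a^2)_t+q_x=\epsilon(a^2)_{xx}-2\epsilon a_x^2+2ag.
\end{equation}
In particular
\begin{equation}\label{3-5}
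E'+2\epsilon\|a_x\|^2=2\int ag=2\int uf,
\end{equation}
so that $\sqrt{E(t)}\le\sqrt{E(t_0)}+\int_{t_0}^t\|f\|$ for $t\ge t_0$.

Next we derive the balance law of a smoothed absolute value of $a$. For $\nu>0$
let $\eta(\xi)=\xi^2/(2\nu)$ if $|\xi|\le\nu$, and $\eta(\xi)=|\xi|-\nu/2$
otherwise. Set $\sigma=\eta'(a)$, so that $|\sigma|\le\min(1,|a|/\nu)$. Define
\begin{gather*}
P_1(a)=\int_0^a2\xi\eta'(\xi)\,d\xi=a^2\sigma-\frac{\nu^2}3\sigma^3,\qquad
P_2(a)=\int_0^a\xi^2\eta'(\xi)\,d\xi,\\
F=uP_1(a)-P_2(a)+\tfrac13L(|a|^3),\qquad s=L(|a|^3)-\sigma L(a^3)\ge0,\\
\mu=\tfrac13s+\epsilon\eta''(a)a_x^2\ge0,\qquad m(t)=\int\eta(a),\qquad
h(t)=\nu E+\nu^{-1}\sqrt E\,\|g\|.
\end{gather*}

\begin{lemma}\label{lem3.1}
Every solution satisfies
\begin{equation}\label{3-6}
\eta(a)_t+F_x=\epsilon\eta(a)_{xx}-\mu+r,\qquad \|r(t)\|_1\le h(t).
\end{equation}
Consequently, for $t\ge t_1$,
\begin{equation}\label{3-7}
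m(t)+\int_{t_1}^t\!\int\mu\le m(t_1)+\int_{t_1}^th.
\end{equation}
\end{lemma}

\begin{proof}
We have $(uP_1-P_2)_x=\sigma va_x+(u-a)P_1$. Multiplying \eqref{3-2} by
$\sigma$ and inserting the formula for $P_1$, we obtain
$$
\eta(a)_t+(uP_1-P_2)_x=\tfrac13\sigma\big(L(a^3)-a^3\big)
-\tfrac13\nu^2\sigma^3u_x+\epsilon\sigma a_{xx}+\sigma g .
$$
Add $\frac13\partial_xL(|a|^3)=\frac13|a|^3-\frac13L(|a|^3)$. This gives the
identity in \eqref{3-6}, with
$$
r=\tfrac13(|a|^3-\sigma a^3)-\tfrac13\nu^2\sigma^3u_x+\sigma g .
$$
The first term vanishes where $|a|\ge\nu$. Hence
$|r|\le\frac\nu3a^2+\frac\nu3|a||u_x|+\nu^{-1}|a||g|$, and $\|r\|_1\le h$.
Integration gives \eqref{3-7}.
\end{proof}

\begin{lemma}\label{lem3.2}
Suppose that $\sqrt E\le\rho$ on $[t_0,t]$, and let $\gamma=\|f-ku_x\|$. Then
$$
\max\big(\|a(t)\|_\infty,\|b(t)\|_\infty\big)
\le8\rho+3(t-t_0)^{-1/2}+\int_{t_0}^t\gamma .
$$
\end{lemma}

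\begin{proof}
Let $p\ge24$ be even and $X=\|b\|_p$. We multiply \eqref{3-3} by $b^{p-1}$.
Since $v=2ub-b^2$ and $u_x=b-u$,
$$
-\int b^{p-1}vb_x=\frac2{p+1}\int(b-u)b^{p+1}.
$$
H\"older's inequality gives $|\int b^{p-1}R(b^3)|\le\int b^{p+2}$. Also
$\|\tilde g\|_p\le\|\tilde g\|_V=\gamma$ and
$\frac13-\frac2{p+1}\ge\frac14$. Therefore
\begin{align*}
\frac1p(X^p)'&\le-\frac14\int b^{p+2}+\rho\int|b|^{p+1}+\gamma X^{p-1}\\
&\le-\frac18\int b^{p+2}+2\rho^2X^p+\gamma X^{p-1}.
\end{align*}
By interpolation with $\|b\|\le\rho$, we have
$\int b^{p+2}\ge X^{p+2}(X/\rho)^{4/(p-2)}$. Thus $X'\le-X^3/16+\gamma$
wherever $X\ge6\rho$. The function
$$
Y(t)=6\rho+\sqrt{8/(t-t_0)}+\int_{t_0}^t\gamma
$$
satisfies $Y'\ge-Y^3/16+\gamma$ and exceeds $X$ near $t_0$. Hence $X\le Y$. It
remains to let $p\to\infty$ and to use $a=2u-b$.
\end{proof}

\begin{remark}
For every $y_0\in H$ the solution exists for all time and is unique. Indeed,
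$y\mapsto vy$ is locally Lipschitz on $H$. Duhamel's formula thus gives a
unique local solution in $C([0,T_1];H)$, and it lies in $W(0,T_1;V)$ by the
linear theory. By \eqref{3-5} and Lemma \ref{lem3.2}, $v$ stays bounded up to
any finite time. The solution then continues because
$\frac d{dt}\|y\|^2\le(1+\epsilon^{-1}\|v\|_\infty^2)\|y\|^2+\|f\|^2$.
\end{remark}

\section{The interaction estimate}

The main term in the derivative of our functional will be
$$
D(a)=\int\Big(\frac16|a|^5-\frac23ua^3|a|+\frac23(u+a)|a|\,L(a^3)
-\frac13a^2L(|a|^3)\Big).
$$
We first show that it is coercive up to the dissipation $s$.

\begin{lemma}\label{lem4.1}
For every $a\in H^1$, with $u=Ra$, and every $\nu>0$,
$$
D(a)\ge\frac1{30}\int|a|^5-\frac83\|a\|_\infty^2\int s.
$$
\end{lemma}

\begin{proof}
Let $\Sigma=\{(x,x'):x<x',\ a(x)a(x')<0\}$. For $x<x'$ and $a(x)\ne0$,
$$
\sgn(a(x))\,|a(x')|=a(x')-2a(x')\mathbf 1_\Sigma(x,x').
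$$
Moving $L$ onto the other factor in the last two terms of $D$, we find
\begin{equation}\label{4-1}
D(a)=\int|a|^3K
-\frac43\iint_\Sigma e^{x-x'}|a(x)|^3\,(ua+a^2)(x')\,dx\,dx',
\end{equation}
where
$$
K=\tfrac16a^2-\tfrac23ua+R\big(\tfrac23ua+\tfrac13a^2\big).
$$
Since $a=u-u_x$, we have
$\frac23ua+\frac13a^2=\frac23(1-\partial_x)(u^2)+\frac13(u^2+u_x^2)$. Hence
$$
K=\tfrac16(2u-a)^2+\tfrac13R(u^2+u_x^2).
$$
Moreover $u^2=R(u^2-2uu_x)\le2R(u^2+u_x^2)$. As $a=2u-b$, it follows that
$$
K\ge\tfrac16(b^2+u^2)\ge\tfrac1{30}a^2 .
$$
In the second term of \eqref{4-1} we use $|ua+a^2|\le2\|a\|_\infty^2$ and
\begin{align*}
\int s&=\iint_{x<x'}e^{x-x'}\big(|a(x)|^3-\sigma(x')a(x)^3\big)\,dx\,dx'\\
&\ge\iint_\Sigma e^{x-x'}|a(x)|^3\,dx\,dx' .
\end{align*}
The last inequality holds because the integrand is nonnegative everywhere, and
$\sigma(x')a(x)\le0$ on $\Sigma$.
\end{proof}

\begin{theorem}\label{thm4.1}
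Let $y$ be a solution on $[t_1,t_2]$, for any $\epsilon>0$, $k$ and $\omega$.
Let $\nu>0$, and put
$$
A=\sup_{[t_1,t_2]}\|a\|_\infty,\quad
\mathcal E=E(t_1)+2\int_{t_1}^{t_2}\sqrt E\,\|g\|,\quad
\mathcal M=m(t_1)+\int_{t_1}^{t_2}h .
$$
Then
\begin{equation}\label{4-2}
\int_{t_1}^{t_2}\!\!\int|a|^5\le
C\big((\mathcal E+A^2)\mathcal M+A\mathcal E\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Theta(x,t)=\int_{-\infty}^x\eta(a)\,dx'$ and
$$
I(t)=\int\Theta a^2+\frac23\int|a|^3 .
$$
Then $0\le\Theta\le m$ and $0\le I\le(m+A)E$.

Step 1. By \eqref{3-6},
$\Theta_t=-F+\epsilon\eta(a)_x+\int_{-\infty}^x(r-\mu)$. The integrals
$\int\eta(a)_xa^2$ and $\int\Theta(a^2)_{xx}=-\int\eta(a)(a^2)_x$ vanish, since
they are integrals of exact derivatives. So \eqref{3-4} gives
\begin{equation}\label{4-3}
\begin{split}
\frac d{dt}\int\Theta a^2\ge{}&\int\big(\eta(a)q-Fa^2\big)
-E\Big(h+\int\mu\Big)\\
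&-2m\big(\epsilon\|a_x\|^2+\sqrt E\,\|g\|\big).
\end{split}
\end{equation}
We have
$$
\big|\eta(a)-|a|\big|\le\nu,\qquad \big|P_1(a)-a|a|\big|\le\nu|a|,\qquad
\big|P_2(a)-\tfrac13|a|^3\big|\le\nu a^2 .
$$
By H\"older's inequality, making these three replacements changes
$\int(\eta(a)q-Fa^2)$ by at most $C\nu\|a\|_4^4\le CA^2h$. Thus
\begin{equation}\label{4-4}
\begin{split}
\int\big(\eta(a)q-Fa^2\big)\ge\int\Big(&\frac13ua^3|a|-\frac16|a|^5
+\frac23u|a|L(a^3)\\
&-\frac13a^2L(|a|^3)\Big)-CA^2h .
\end{split}
\end{equation}

Step 2. We multiply \eqref{3-2} by $2a|a|$ and use
$$
-\int2a|a|va_x=-\int u\,(a^3|a|)_x=\int(u-a)a^3|a| .
$$
This gives
\begin{equation}\label{4-5}
\begin{split}
\frac23\frac d{dt}\int|a|^3={}&\int\Big(-ua^3|a|+\frac13|a|^5
+\frac23a|a|L(a^3)\Big)\\
&-4\epsilon\int|a|a_x^2+2\int a|a|g .
\end{split}
\end{equation}

Step 3. The quintic integrals in \eqref{4-4} and \eqref{4-5} add up to $D(a)$.
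By Lemma \ref{lem4.1} and $s\le3\mu$,
\begin{align*}
I'\ge{}&\frac1{30}\int|a|^5-C(E+A^2)\Big(h+\int\mu\Big)\\
&-(2m+4A)\big(\epsilon\|a_x\|^2+\sqrt E\,\|g\|\big).
\end{align*}
By \eqref{3-7}, the function $m$ and the time integrals of $h$ and $\int\mu$
are at most $\mathcal M$. By \eqref{3-5}, the function $E$ and the time
integral of $\epsilon\|a_x\|^2+\sqrt E\|g\|$ are at most $\mathcal E$.
Integrating over $[t_1,t_2]$, we obtain \eqref{4-2}.
\end{proof}

\section{Sharp decay of the energy}

In this section there is no control, and we let $\nu\to0$ in Theorem
\ref{thm4.1}.

\begin{theorem}\label{thm5.1}
Let $k=0$, $\omega=0$ and $0\ne u_0\in H^2\cap W^{1,1}$. Put
$$
M=\max\big(\|u_0-u_{0,x}\|_1,\|u_0\|_V\big),\qquad
\ell(t)=1+(M^2t)^{1/3}+(\epsilon t)^{1/2}.
$$
Then the following hold for every $\epsilon>0$.

(1) The norm $\|(u-u_x)(t)\|_1$ is nonincreasing, and
$\int_0^\infty\!\int|u|^5\le CME(0)$.

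(2) $E(t)\le CM^2/\ell(t)$ for all $t\ge0$.

(3) If $\int u_0\ne0$, then $E(t)\ge c/\ell(t)$ for all $t\ge0$, where $c>0$
depends only on $u_0$.
\end{theorem}

\begin{proof}
By \eqref{2-2} we may assume $M=1$. Here $g=0$, so $E$ is nonincreasing,
$E\le1$ and $h\le\nu$.

(1) As $\nu\downarrow0$, $\eta(a)$ increases to $|a|$. Hence \eqref{3-7} shows
that $\|a(t)\|_1$ is finite and nonincreasing. In particular it is at most $1$.
Letting $\nu\to0$ and then $t_2\to\infty$ in \eqref{4-2}, we get
\begin{equation}\label{5-1}
\int_{t_1}^\infty\!\!\int|a|^5\le C\big(E(t_1)+A^2+AE(t_1)\big),\qquad
A=\sup_{t\ge t_1}\|a\|_\infty .
\end{equation}
Take $t_1=1/E(0)$. Lemma \ref{lem3.2} gives $A\le11\sqrt{E(0)}$, so the right
side is at most $CE(0)$. For $t\ge t_1$ we use $\|u\|_5\le\|a\|_5$. For
$t\le t_1$ we use $\int|u|^5\le E(0)^{5/2}$. This proves (1).

(2) Let $t\ge1$ and $t_1=2t$. Lemma \ref{lem3.2}, started at time $t$, gives
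$A\le8\sqrt{E(t)}+3t^{-1/2}\le11$. So \eqref{5-1} implies
\begin{equation}\label{5-2}
\int_{2t}^\infty\!\!\int|a|^5\le C\big(E(t)+t^{-1}\big).
\end{equation}
By H\"older's inequality $E^4\le\|a\|_1^3\int|a|^5\le\int|a|^5$. Hence the left
side of \eqref{5-2} is at least $tE(3t)^4$. For $X(t)=t^{1/3}E(t)$ this means
$$
X(3t)^4\le C_1\big(X(t)+1\big)\qquad(t\ge1),
$$
with an absolute constant $C_1$. Choose $X_*\ge2$ with $C_1(X_*+1)\le X_*^4$.
Since $X\le2$ on $[1,3]$, induction over the intervals $[3^j,3^{j+1}]$ gives
$E(t)\le X_*t^{-1/3}$ for all $t\ge1$.

Nash's inequality $\|a\|^6\le C\|a\|_1^4\|a_x\|^2$ and \eqref{3-5} give
$E'\le-\epsilon E^3/C$. Thus also $E(t)\le C(\epsilon t)^{-1/2}$. Together with
$E\le1$, these bounds prove (2).

(3) By (2) and \eqref{5-2}, for $t\ge1$,
$$
\int_{2t}^{4t}\!\!\int|a|^3\le
\Big(\int_{2t}^{4t}\!\!\int|a|\Big)^{1/2}
\Big(\int_{2t}^{4t}\!\!\int|a|^5\Big)^{1/2}\le Ct^{1/3}.
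$$
On $(0,2)$ we use $\int|a|^3\le\|a\|_\infty\le8+3t^{-1/2}$. Summing over dyadic
intervals, we obtain $\int_0^t\!\int|a|^3\le C(1+t^{1/3})$ for all $t\ge0$.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported
in $[-2,2]$. Let $\chi_\lambda=\chi(\cdot/\lambda)$. The flux in \eqref{3-1}
has $L^1$ norm at most $2\int|a|^3$. Testing \eqref{3-1} with $\chi_\lambda$
therefore gives
$$
\Big|\int\chi_\lambda a(t)-\int\chi_\lambda a(0)\Big|
\le C\frac{1+t^{1/3}}\lambda+C\frac{\epsilon t}{\lambda^2}.
$$
Let $m_0=\int a(0)=\int u_0$, and take $\lambda=N\ell(t)$ with $N\ge1$. Then
$$
\Big|\int\chi_\lambda a(t)-m_0\Big|\le\frac CN+\int_{|x|>N}|a(0)| .
$$
For $N$ large, depending only on $u_0$, this is at most $|m_0|/2$. The
Cauchy--Schwarz inequality now gives $m_0^2/4\le4N\ell(t)E(t)$, which is (3).
\end{proof}

\begin{remark}
By \eqref{3-5}, part (2) is a lower bound for the viscous dissipation:
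$$
2\epsilon\int_0^t\!\int(u_x^2+u_{xx}^2)\ge E(0)-CM^{4/3}t^{-1/3}
\qquad\text{for every }\epsilon>0.
$$
If $y_0\in L^1$, then $M\le\|y_0\|_1$. So (1) and (2) are uniform over the
mollifications of any datum whose momentum is a finite measure, such as a
peakon.
\end{remark}

\section{Lower bound for the optimal control problem}

The functional \eqref{2-1} controls no $L^1$ norm. We therefore apply Theorem
\ref{thm4.1} with a positive $\nu$.

\begin{lemma}\label{lem6.1}
Let $\tau\ge1$, $|k|\le1/\tau$ and $0<t_2-t_0\le\tau$. Suppose that a solution
satisfies $E(t_0)\le4$ and $\int_{t_0}^{t_2}\|f\|\le1$. Then
$$
\int_{t_0}^{t_2}\|u\|_\infty^5\,dt\le C_2\,\tau^{1/2},
$$
where $C_2\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
By \eqref{3-5}, $\sqrt E\le3$ on $[t_0,t_2]$. So the times $t\le t_1:=t_0+1$
contribute at most $3^5$, and we may assume $t_2>t_1$. We also have
$$
\int_{t_0}^{t_2}\|g\|\le\int_{t_0}^{t_2}\|f-ku_x\|\le4 .
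$$
We apply Theorem \ref{thm4.1} on $[t_1,t_2]$. There $A\le31$ by Lemma
\ref{lem3.2}, and $\mathcal E\le33$. Since $\eta(a)\le a^2/(2\nu)$,
$$
\mathcal M\le\frac9{2\nu}+9\nu\tau+\frac{12}\nu .
$$
The choice $\nu=\tau^{-1/2}$ and the bound $\|u\|_\infty\le\|a\|_5$ complete
the proof.
\end{proof}

\begin{theorem}\label{thm6.1}
There is an absolute constant $C_0$ with the following property. Let $\rho>0$,
$0<\theta\le1$ and $\tau=C_0\theta^{-10}$. Suppose that the target satisfies
\begin{equation}\label{6-1}
\|z(t)\|_V\le\rho,\qquad\|z(t)\|_\infty\ge\theta\rho\qquad
\text{for a.e. }t\in(0,T),
\end{equation}
and that
\begin{equation}\label{6-2}
T\ge\tau/\rho^2,\qquad|k|\le\rho^2/\tau .
\end{equation}
Then for every $\epsilon>0$, every $y_0\in H$ and every $Q_0$, each admissible
pair satisfies
\begin{equation}\label{6-3}
\frac8{\theta^2\rho^2}\|y-z_d\|^2_{L^2(0,T;V')}
+\frac{\tau^2}{\rho^6}\|\omega\|^2_{L^2(Q_0)}\ge\frac T2 .
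\end{equation}
In particular,
\begin{equation}\label{6-4}
\inf J\ge\frac T{32}\min\Big(\theta^2\rho^2,\ \frac{\delta\rho^6}{\tau^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{2-2} we may assume $\rho=1$. Let $C_0=(256C_2)^2$. We claim that on
every interval $\Lambda\subset[0,T]$ of length $\tau$,
\begin{equation}\label{6-5}
\frac8{\theta^2}\int_\Lambda\|u-z\|_V^2+\tau^2\int_\Lambda\|f\|^2>\tau .
\end{equation}
Suppose not. Then $\int_\Lambda\|f\|\le1$ by the Cauchy--Schwarz inequality.
Let $\Lambda'$ be the set of times in $\Lambda$ at which \eqref{6-1} holds and
$\|u-z\|_V\le\theta/2$. By Chebyshev's inequality $|\Lambda'|\ge\tau/2$. On
$\Lambda'$ we have $E\le4$ and $\|u\|_\infty\ge\theta/2$.

Choose $t_0\in\Lambda'$ with $|\Lambda'\cap(t_0,\infty)|\ge\tau/4$. Lemma
\ref{lem6.1}, applied from $t_0$ to the end of $\Lambda$, gives
$$
\frac\tau4\Big(\frac\theta2\Big)^5\le C_2\tau^{1/2}.
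$$
This says $\tau^{1/2}\le128C_2\theta^{-5}$, contrary to the choice of $C_0$.
So \eqref{6-5} holds.

The interval $[0,T]$ contains at least $T/(2\tau)$ nonoverlapping intervals of
length $\tau$. Summing \eqref{6-5} over them gives \eqref{6-3}, and
\eqref{6-4} follows.
\end{proof}

\begin{remark}
Let $k=0$. The peakon \eqref{1-2} satisfies \eqref{6-1} with $\rho=\sqrt2|p|$
and $\theta=2^{-1/2}$. It is a weak solution of the inviscid equation with no
control. Nevertheless, for $T\ge C/p^2$, the cost of tracking it is at least
$C^{-1}T\min(p^2,\delta p^6)$ at every positive viscosity, however the initial
state is prepared.
\end{remark}

\begin{remark}
In Theorem \ref{thm6.1}, suppose also that $\|y_0\|_{V'}\le\rho$ and
$\delta\ge16\tau^2\rho^{-4}$. The zero control has cost at most $2\rho^2T$. So
any optimal pair has $\|\omega^*\|^2_{L^2(Q_0)}\le4\rho^2T/\delta$, and
\eqref{6-3} gives
$$
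\|y^*-z_d\|_{L^2(0,T;V')}^2\ge\theta^2\rho^2T/32\qquad
\text{for every }\epsilon>0 .
$$
In this regime a hypothesis that the residual vanishes with $\epsilon$, of the
kind used in \cite[Theorem 6.1]{WZ}, cannot hold for small viscosity.
\end{remark}

Finally we show how far Theorem \ref{thm6.1} can be improved. The order of
\eqref{6-4} in $T$, $\rho$ and $\delta$ is attained. The horizon $\rho^{-2}$
and the scale $\rho^2$ for positive $k$ in \eqref{6-2} are optimal up to
constants. We make no claim of optimality for the powers of $\theta$, or for
the restriction on negative $k$.

\begin{theorem}\label{thm6.2}
Let $Q_0=Q$. There are absolute constants $\theta,c_1,c_2,C>0$ such that, for
all $\rho,\delta>0$ and in each case below, some target satisfying \eqref{6-1}
has the stated bound with $y_0=z_d(0)$. The target does not depend on
$\epsilon$ or $\delta$.

(1) If $\epsilon,|k|\le\rho^2$ and $T>0$, then
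$\inf J\le CT\min(\rho^2,\delta\rho^6)$.

(2) If $k=c_1\rho^2$ and $\epsilon,T>0$, then
$\inf J\le C\delta\epsilon^2\rho^2T$.

(3) If $k=0$, $T\le c_2/\rho^2$ and $\epsilon>0$, then
$\inf J\le C\delta\epsilon^2\rho^2T$.
\end{theorem}

\begin{proof}
(1) Fix $\varphi\in C_c^\infty(\R)$ with $\|\varphi\|_V=1$, and let
$z=\rho\varphi$. The zero control has cost at most $2\rho^2T$. The stationary
state $y=z_d$ is produced by
$$
\omega=-\epsilon\partial_x^2z_d+\big((z^2-z_x^2)z_d\big)_x+kz_x .
$$
Here $\|\omega(t)\|\le C\rho^3$, so this pair has cost at most
$C\delta\rho^6T$.

In the other two cases $z$ will solve \eqref{1-1} with $\epsilon=0$ and
$\omega=0$, and will satisfy $\|z(t)\|_{H^4}\le C\rho$. Then $y=z_d$ and
$\omega=-\epsilon\partial_x^2z_d$ form an admissible pair, of cost at most
$C\delta\epsilon^2\rho^2T$.

(2) We use a smooth soliton (cf.\ \cite{M}), and recall its construction. The
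function
$$
U(\phi)=\phi^2-\tfrac32+\sqrt{\tfrac94-2\phi^2}
$$
is smooth near $[0,1]$ and positive on $(0,1)$. It has a simple zero at $1$,
and $U(\phi)\sim\phi^2/3$ at $0$. So the solution of $\phi''=U'(\phi)/2$ with
$\phi(0)=1$, $\phi'(0)=0$ satisfies $\phi'^2=U(\phi)$, and it decays
exponentially with all its derivatives. We have
$$
\phi^2-\phi'^2-\tfrac32=-\sqrt{\tfrac94-2\phi^2},\qquad
\phi-\phi''=\frac{\phi}{\sqrt{\frac94-2\phi^2}} .
$$
Therefore $(\phi^2-\phi'^2-\frac32)(\phi-\phi'')+\phi=0$. It follows that
$z=\sqrt k\,\phi(x-\frac32kt)$ solves the inviscid equation. It satisfies
\eqref{6-1} for $c_1=\|\phi\|_V^{-2}$ and any $\theta\le\|\phi\|_V^{-1}$.

(3) Let $k=0$ and $\epsilon=0$. By \cite{GLOQ}, every datum $u_0\in H^4$ has a
solution in $C([0,T_0];H^4)\cap C^1([0,T_0];H^3)$ for some $T_0>0$. Let $\psi$
be this solution for the datum $\varphi$, and let $c_2=T_0$. By conservation of
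energy $\|\psi(t)\|_V=1$. By continuity $\|\psi(t)\|_\infty$ has a positive
minimum on $[0,c_2]$. We take $z=\rho\psi(x,\rho^2t)$.

It remains to take for $\theta$ the least of the three values obtained.
\end{proof}

\end{document}
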